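\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}

\title{Incentive-compatible Bandits: How Much Bias Is Enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incentive-compatible bandit algorithms of the Prod family obtain anytime and best-of-both-worlds guarantees by biasing the losses, so that unlikely experts regain probability even when nothing speaks in their favour. We ask how much bias is needed. Say that an algorithm has bias $\beta$ if, in a round $t$ in which all losses are fair coins, no probability grows in expectation by more than a factor $1+\beta/t$. The TS-Prod algorithm of \citet{zm24} has asymptotic bias $3/2$.

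We find two sharp thresholds, which hold for all bandit algorithms. Anytime regret $O(\sqrt{KT})$ is possible if and only if $\beta>1/2$, and at $\beta=1/2$ the optimal rate is $\sqrt{KT\log T}$. Logarithmic stochastic regret can be added to this guarantee if and only if $\beta>1$. The optimal stochastic regret grows like $T^{1-\beta}$ below this threshold, like $\log^2T$ at it, and like $\log(T)/(\beta-1)$ above it, and we determine its dependence on the gaps. One family of incentive-compatible Prod updates attains all of these rates.
\end{abstract}

\section{Introduction}
In incentive-compatible online learning, the arms of a bandit problem are experts who want to be selected. Such experts report truthfully if the selection probabilities are updated linearly in the observed loss \citep{freeman20}. \citet{zm24} showed that linear updates are as powerful as general ones. Their LB-Prod algorithm has regret $O(\sqrt{KT\log T})$ when tuned to the horizon. Their TS-Prod algorithm needs no horizon, and has regret $O(\sqrt{KT}+K\log T)$ against an adversary and $O(\log T)$ in stochastic environments.

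The two algorithms treat the experts differently. Under LB-Prod, if all experts are equally good, each of them keeps its probability in expectation. TS-Prod subtracts a bias from the losses, which takes probability from likely experts and gives it to unlikely ones regardless of performance. Since probability is what the experts are paid in, one would like to keep this transfer small. So far the bias has been set to whatever makes the analysis work. We ask how much of it \emph{any} algorithm needs, and measure it by the rate $\beta/t$ at which a probability may grow without evidence. Our results are summarized in Table~\ref{tab:rates}.
\begin{enumerate}
\item We prove that anytime $O(\sqrt{KT})$ regret requires $\beta>1/2$. For $\beta\in[1/2,1]$, the optimal rate is $\sqrt{KT\min\{\log T,1/(2\beta-1)\}}$. At the threshold, the logarithm in the bound of LB-Prod is therefore unavoidable.
\item We prove that best-of-both-worlds guarantees require $\beta>1$. For every $\beta\in(1/2,2]$ and every stochastic instance with a unique best arm, we determine up to a constant factor the smallest asymptotic regret that is compatible with $O(\sqrt{KT})$ worst-case regret.
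\item We introduce $\beta$-Prod, a closed-form incentive-compatible update that matches both lower bounds. The lower bounds do not assume incentive compatibility, so truthfulness does not increase the bias that is needed.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\toprule
Bias & Optimal anytime regret & Optimal stochastic regret, given $O(\sqrt{KT})$\\
\midrule
$\beta<1/2$ & polynomially larger than $\sqrt T$ & --\\
$\beta=1/2$ & $\sqrt{KT\log T}$ & --\\
$1/2<\beta<1$ & $\sqrt{KT/(2\beta-1)}$ & $\sum_{i\ne i^*}(\Delta_i^2T/K)^{1-\beta}/\Delta_i$\\
$\beta=1$ & $\sqrt{KT}$ & $\sum_{i\ne i^*}\log^2(T)/\Delta_i$\\
$1<\beta\le2$ & $\sqrt{KT}$ & $\sum_{i\ne i^*}\log(T)/((\beta-1)\Delta_i)$\\
\bottomrule
\end{tabular}
\caption{Rates as $T\to\infty$. In the last four rows the omitted constants are universal, except that the one in the stochastic rate for $1/2<\beta<1$ depends on $\beta$.}
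\label{tab:rates}
\end{table}

\section{Problem setting and related work}
\subsection{Adversarial bandits}
There are $K\ge2$ arms, also called experts, and an oblivious adversary fixes losses $\ell_t\in[0,1]^K$. In round $t$ the learner draws $A_t$ from a distribution $\pi_t$ and sees only $\ell_{t,A_t}$. We write $\E_t$ for the expectation given the history before round $t$, which determines $\pi_t$. The regret is
\[
\Reg_T=\max_{i\in[K]}\E\left[\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,i})\right],
\]
and $R_T$ denotes its supremum over all loss sequences. By averaging, $R_T$ also bounds the regret on random loss sequences. Unless stated otherwise, algorithms are \emph{anytime}: they do not know $T$. Every algorithm has $R_T\ge\sqrt{KT}/20$ for $T\ge K$ \citep[Theorem 5.1]{auer02}, and this order is attainable \citep{ab10,zs21}.

\subsection{Incentive compatibility and bias}
In the model of \citet{freeman20}, the selected expert makes a report, which is scored by a proper loss. The expert chooses the report to maximize its expected probability in the next round. Following \citet{zm24}, we call an update \emph{linear} if, given the history and $A_t$, the vector $\pi_{t+1}$ is affine in $\ell_{t,A_t}$ and its coordinate $A_t$ has negative slope. The expert then wants to minimize its expected loss and reports truthfully. Linear updates are thus incentive-compatible, and we can work with losses alone.

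Loss biasing is a feature of particular update formulas. To compare arbitrary algorithms, we measure its effect on the probabilities.
\begin{definition}\label{def:bias}
An algorithm has \emph{bias} $\beta\ge0$ if, for every round $t$, history and arm $i$,
\[
\E_t[\pi_{t+1,i}]\le\left(1+\frac\beta t\right)\pi_{t,i}
\]
whenever the coordinates of $\ell_t$ are fresh independent Bernoulli$(1/2)$ variables.
\end{definition}
An algorithm with bias $\beta$ also has every larger bias. LB-Prod has bias $0$. For TS-Prod, in the notation of \citet{zm24}, taking expectations in the update bounds the growth factor by $1+2C_t\eta_t^2$. Their tuning has $\eta_t^{-2}=K+26t$ and $C_t\to39/2$, so $2tC_t\eta_t^2\to3/2$.

Rules without drift under equal losses go back to learning automata and appear in the work of \citet{bms04} on expedient and monotone learning. Several papers show that a \emph{particular} rule needs a correction. \citet{mlm24} prove an $\Omega(T^{2/3})$ lower bound for the WSU-UX algorithm of \citet{freeman20}, which \citet{zm24} circumvent by biasing. \citet{gps18} obtain $O(\sqrt T)$ regret for the two-armed stochastic Narendra--Shapiro scheme by using a penalty term. \citet{fang22} stabilize mirror descent so that it tolerates decreasing step sizes. We are not aware of an earlier result on how large the correction must be for all algorithms.

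\subsection{Best of both worlds}
In a stochastic environment the vectors $\ell_t$ are i.i.d. We write $i^*$ for an optimal arm, $\Delta_i=\E[\ell_{t,i}-\ell_{t,i^*}]$ for the gaps and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. Algorithms that perform well in both regimes were introduced by \citet{bs12}, and Tsallis-INF attains $O(\sqrt{KT})$ and $O(\sum_{i\ne i^*}\log(T)/\Delta_i)$ simultaneously \citep{zs21}. \citet{ac16} show that logarithmic stochastic regret is incompatible with $\tilde O(\sqrt T)$ expected regret against adaptive adversaries. Our lower bounds concern oblivious adversaries, for which there is no conflict unless the bias is limited.

The stochastic rates are all given by one expression. Let
\[
L_\beta(x)=1+\int_1^{\max\{1,x\}}w^{-\beta}\,dw,\qquad
S_T(\beta)=\sum_{i:\Delta_i>0}\frac1{\Delta_i}\sum_{t=1}^T\frac{L_\beta(\Delta_i^2t/K)}{t}.
\]
As $T\to\infty$, the inner sum is asymptotic to $(\Delta_i^2T/K)^{1-\beta}/(1-\beta)^2$ for $\beta<1$, to $\frac12\log^2T$ for $\beta=1$, and to $\frac{\beta}{\beta-1}\log T$ for $\beta>1$.

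\section{Lower bounds for algorithms with limited bias}
The results of this section hold for arbitrary algorithms. We write $c_0>0$ for a universal constant.

\begin{theorem}\label{thm:lower-adv}
If an algorithm has bias $\beta\in[1/2,1]$, then for every sufficiently large $N$ there is a $T\in[N,N^2]$ with
\[
R_T\ge c_0\sqrt{KT\min\left\{\log T,\frac1{2\beta-1}\right\}},
\]
where $1/0=\infty$. If it has bias $\beta<1/2$ and $R_T=O(T^a)$, then $a^2\ge(1-\beta)(1-a)$, and in particular $a>1/2$.
\end{theorem}

\begin{theorem}\label{thm:lower-sto}
Fix any stochastic environment with a suboptimal arm. If an algorithm has bias $\beta\in(1/2,2]$ and $R_T\le C\sqrt{KT}$ for all $T$, where $C\ge1$, then in this environment
\[
\liminf_{T\to\infty}\frac{\Reg_T}{S_T(\beta)}\ge\frac{c_0}{C}.
\]
If it has bias $1$ and merely $R_T=o(T)$, then $\Reg_T/\log T\to\infty$.
\end{theorem}

\subsection{Analysis of the lower bounds}
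Both theorems follow from a lower bound on the probability of an arm that has fallen behind. Improving such an arm later is a familiar strategy for the adversary \citep{ac16,mlm24}, and the change of measure is that of \citet{auer02}. We spread the improvement over time in inverse proportion to the growth that the bias permits.

\begin{lemma}\label{lem:floor}
Let an algorithm have bias $\beta$, let $1\le n<T$, and put $V=\sum_{t=n}^{T-1}(n/t)^\beta$. Fix any distribution of $\ell_1,\dots,\ell_n$ and an arm $i$ with $\E[\sum_{t\le n}(\ell_{t,i}-\ell_{t,A_t})]\le x_0$. If
\[
\max\{x_0+R_T,\sqrt T\}\le x\le V/8,
\qquad\text{then}\qquad
\E[\pi_{n+1,i}]\ge\frac{V}{30x^2}.
\]
\end{lemma}
\begin{proof}
Suppose that $p=\E[\pi_{n+1,i}]<V/(30x^2)$. We continue the losses in two ways. Under $\mathbb P^0$, all losses after round $n$ are independent fair coins. Under $\mathbb P^1$, the only change is that for $n\le t<T$ the loss $\ell_{t+1,i}$ has mean $\frac12-\delta_t$, where
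\[
\delta_t=\frac{2x}{V}\left(\frac nt\right)^\beta\le\frac14,\qquad\sum_{t=n}^{T-1}\delta_t=2x.
\]
Definition~\ref{def:bias} gives
\begin{equation}\label{eq:growth}
\mathbb P^0(A_{t+1}=i)\le p\prod_{r=n+1}^t\left(1+\frac\beta r\right)\le p\left(\frac tn\right)^\beta.
\end{equation}
For $\delta\le1/4$ we have $\mathrm{kl}(\frac12,\frac12-\delta)=-\frac12\log(1-4\delta^2)\le\frac83\delta^2$. By the chain rule, the relative entropy between the two laws of the observed history is at most
\[
\frac83\sum_{t=n}^{T-1}\delta_t^2\,p\left(\frac tn\right)^\beta=\frac{32x^2p}{3V}<\frac{32}{90}.
\]
Let $Z=\frac1{2x}\sum_{t=n}^{T-1}\delta_t\mathbb I(A_{t+1}=i)\in[0,1]$. By \eqref{eq:growth}, $\E^0[Z]\le pT/V<1/30$. Pinsker's inequality yields $\E^1[Z]<1/30+\sqrt{16/90}<1/2$. Under $\mathbb P^1$, the regret against arm $i$ at time $T$ is therefore at least $2x(1-\E^1[Z])-x_0>x-x_0\ge R_T$, a contradiction.
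\end{proof}
We will use the estimates
\begin{equation}\label{eq:V}
V\ge n\int_1^{T/n}w^{-\beta}dw,\qquad\text{and}\qquad V\ge\tfrac12n^\beta T^{1-\beta}\quad\text{if }T\ge2n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower-adv}]
Let $\beta\in[1/2,1]$, $N\ge K$ and $\Gamma=20\max_{N\le T\le N^2}R_T/\sqrt T$. The classical lower bound gives $\Gamma\ge1$. Since $\log T\le2\log N$ on this range, it suffices to prove
\begin{equation}\label{eq:Gamma}
\Gamma^2=\Omega\big(K\min\{\log N,1/(2\beta-1)\}\big).
\end{equation}
This is immediate for large $N$ if $\Gamma>N^{1/4}$, so assume $\Gamma\le N^{1/4}$.

Let all losses be zero for $N$ rounds. Afterwards, arm $1$ has loss $0$ and all other arms have loss $1$. For an arm $i\ne1$ and an integer $k\in[3\Gamma\sqrt N,N/32]$, take
\[
n=N+k,\qquad T=\lfloor k^2/\Gamma^2\rfloor,\qquad x_0=k,\qquad x=2k.
\]
Then $2n\le T\le N^2$, both $R_T$ and $\sqrt T$ are at most $k$, and $V\ge\frac12N^\beta T^{1-\beta}\ge N/2\ge8x$. Lemma~\ref{lem:floor} and $T\ge k^2/(2\Gamma^2)$ give
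\[
\E[\pi_{N+k+1,i}]\ge\frac{1}{480\,\Gamma^2}\left(\frac{\Gamma\sqrt N}{k}\right)^{2\beta}.
\]
Summing over $k$ and $i$,
\[
\Gamma\sqrt{2N}\ge R_{2N}\ge\frac{(K-1)\sqrt N}{480\,\Gamma}\int_4^{N^{1/4}/32}w^{-2\beta}dw.
\]
The integral is at least $\frac18\min\{\log(N^{1/4}/128),1/(2\beta-1)\}$, which proves \eqref{eq:Gamma}.

Now let $\beta<1/2$ and $R_T\le CT^a$. We may assume $C\ge1$ and $1/2\le a<1$. Let arm $1$ have loss $0$ and all others loss $1$ from the start. Take $T=\lfloor(n/C)^{1/a}\rfloor$, $x_0=n$ and $x=2n$. As $T/n\to\infty$, Lemma~\ref{lem:floor} applies for large $n$ and gives $\E[\pi_{n+1,2}]=\Omega(n^{-1}(T/n)^{1-\beta})$. Summing, $R_n=\Omega(n^{(1-\beta)(1-a)/a})$, so $a\ge(1-\beta)(1-a)/a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-sto}]
Fix an arm with $\Delta_i>0$ and a large $n$. Run the environment for $n$ rounds, followed by fair coins until round $n'=32n$. We apply Lemma~\ref{lem:floor} at time $n'$ with
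\[
T=\lfloor\Delta_i^2n^2/(C^2K)\rfloor,\qquad x_0=\Delta_in,\qquad x=2\Delta_in.
\]
Both $R_T$ and $\sqrt T$ are at most $\Delta_in$. For large $n$ we have $T\ge2n'$, so $V\ge n'\int_1^2w^{-2}dw=16n\ge8x$. By \eqref{eq:growth}, $\E[\pi_{n'+1,i}]\le32^2\,\E[\pi_{n+1,i}]$. Hence
\[
\E[\pi_{n+1,i}]\ge\frac1{3840\,\Delta_i^2n}\int_1^{T/n'}w^{-\beta}dw .
\]
As $n\to\infty$, the ratio of this integral to $L_\beta(\Delta_i^2n/K)$ tends to $(32C^2)^{\beta-1}$ if $\beta\le1$ and to $1/\beta$ if $\beta>1$. Both limits are at least $1/(6C)$. Multiplying by $\Delta_i$ and summing over $n$ and $i$ proves the first claim, because $S_T(\beta)\to\infty$.

For the second claim, fix an integer $J\ge e^{16}$ and apply the lemma at time $n$ with $T=Jn$ and the same $x_0$ and $x$. Here $V\ge n\log J\ge8x$, and for large $n$ both $R_T$ and $\sqrt T$ are at most $\Delta_in$. Thus $\E[\pi_{n+1,i}]\ge\log(J)/(120\Delta_i^2n)$ for large $n$, and $J$ was arbitrary.
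\end{proof}

Knowing the horizon does not remove the second threshold. Suppose that $\beta\le1$ and that $R_T\le C\sqrt{KT}$ for a single given $T$. The last argument shows $\E[\pi_{n+1,i}]\ge\log(T/n)/(120\Delta_i^2n)$ for $C\sqrt{KT}/\Delta_i\le n\le e^{-16}T$. For large $T$, arm $i$ again contributes $\Omega(\log^2(T)/\Delta_i)$ to the regret.

\subsection{Intuition on the two thresholds}
An arm that is played with probabilities $\pi_{t,i}$ can gain about $(\sum_t1/\pi_{t,i})^{1/2}$ on the others without being noticed. If it is behind by $x$, the learner must keep this sum below $x^2$ until the regret budget has grown to $x$. The probabilities can grow no faster than $t^\beta$, so the sum converges only if $\beta>1$. This is the threshold of Theorem~\ref{thm:lower-sto}. For $\beta<1$, the same constraint forces the probability to decay no faster than $x^{-2\beta}$ as the arm falls behind. The cost of dropping an arm is the integral of this function, which converges only if $\beta>1/2$. This is the threshold of Theorem~\ref{thm:lower-adv}.

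The thresholds correspond to the potentials behind LB-Prod and TS-Prod. Heuristically, the $\alpha$-Tsallis entropy with learning rate $1/\sqrt t$ gives a trailing arm probability $(\sqrt t/x)^{1/(1-\alpha)}$. This grows like $t^{1/2}$ for the log-barrier ($\alpha=0$) and like $t$ for $\alpha=1/2$. Of the bias $3/2$ of TS-Prod, the amount $1$ pays for the decreasing learning rate, and the remaining $1/2$ corrects the second-order error of the linear update. Our results show that this remainder can be made arbitrarily small, but that no algorithm with the same guarantees can do without it.

\section{Optimal anytime regret with $\beta$-Prod}\label{sec:prod}
Each round of $\beta$-Prod (Algorithm~\ref{alg}) has two parts. The first is the unbiased update of LB-Prod, with a separate learning rate for each arm. The second multiplies all probabilities by a common factor and charges the excess to the likely arms. The algorithm takes a shape $\phi$ and a scale $c$, where the shape lies between those of the log-barrier and the $1/2$-Tsallis entropy.

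\begin{assumption}\label{ass}
The function $\phi:(0,\infty)\to(0,\infty)$ has $\phi(1/K)=\sqrt K$, with $p\phi(p)$ non-decreasing and $\sqrt p\,\phi(p)$ non-increasing. The function $c:[13,\infty)\to(0,\infty)$ is non-decreasing, with $c(r)/\sqrt r$ non-increasing.
\end{assumption}

\begin{algorithm}[ht]
\caption{$\beta$-Prod}\label{alg}
\textbf{Input:} bias $\beta\in[1/2,2]$, shape $\phi$, scale $c$. Let $\pi_1$ be uniform.\\
\For{$t=1,2,\dots$}{
Set $\tau_t=t+6K$, $g_t=(1+1/\tau_t)^\beta$ and $\eta_{t,i}=1/\big(8+c(\tau_t)\pi_{t,i}\phi(\pi_{t,i})\big)$.\\
Let $\sigma_t$ be $\pi_t$ conditioned on the set $\{i:\pi_{t,i}\ge1/(2K)\}$.\\
Play $A_t\sim\pi_t$ and set $\tilde\ell_{t,i}=\ell_{t,i}\mathbb I(A_t=i)$ and $\lambda_{t,i}=\pi_{t,i}\frac{\sum_j\eta_{t,j}\pi_{t,j}\tilde\ell_{t,j}}{\sum_j\eta_{t,j}\pi_{t,j}^2}$.\\
Prod step: $\pi'_{t,i}=\pi_{t,i}\big(1-\eta_{t,i}(\tilde\ell_{t,i}-\lambda_{t,i})\big)$.\\
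Bias step: $\pi_{t+1}=g_t\pi'_t-(g_t-1)\sigma_t$.
}
\end{algorithm}

\begin{theorem}\label{thm:upper-adv}
Let $\beta\in[1/2,1]$, $\kappa=(2\beta-1)/4$ and $M(r)=\min\{\log r,1/(2\beta-1)\}$. With $\phi(p)=\sqrt K(Kp)^{\kappa-1}$ and $c(r)=\sqrt{r/M(r)}$, $\beta$-Prod is incentive-compatible, has bias $\beta$, and satisfies
\[
R_T=O\big(\sqrt{KT\,M(T)}\big)\qquad\text{for all }T\ge2,
\]
with a universal constant.
\end{theorem}
For $\beta=1/2$ all arms share one learning rate, and the algorithm is an anytime version of LB-Prod.

\subsection{Analysis of $\beta$-Prod}
The lemmas of this subsection hold for all $\beta\in[1/2,2]$ under Assumption~\ref{ass}, with universal constants. The first collects elementary properties and is proven in the appendix. We write $\zeta_{t,i}=\tilde\ell_{t,i}-\lambda_{t,i}$.

\begin{lemma}\label{lem:basic}
$\beta$-Prod produces probability distributions, is linear, and has bias $\beta$. It satisfies
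\[
g_t-1\le3/\tau_t,\qquad\sigma_{t,i}\le2\pi_{t,i},\qquad|\pi'_{t,i}-\pi_{t,i}|\le\pi_{t,i}/8,\qquad\pi_{t,i}/2\le\pi_{t+1,i}\le g_t\pi'_{t,i}\le2\pi_{t,i}.
\]
Moreover, for a fixed $\ell_t$ there is a number $\bar\ell_t$, not depending on $i$, such that
\[
\E_t[\zeta_{t,i}]=\pi_{t,i}(\ell_{t,i}-\bar\ell_t),\qquad\E_t[\zeta_{t,i}^2]\le4\pi_{t,i}(1-\pi_{t,i}).
\]
\end{lemma}

Like \citet{zm24}, we use a Bregman divergence as the potential. For positive vectors $u,\pi$ and real $r\ge13$, let
\[
h_r(y)=\frac8{y^2}+\frac{c(r)\phi(y)}{y},\qquad D_r(u,\pi)=\sum_{i=1}^K\int_{\pi_i}^{u_i}(u_i-y)h_r(y)\,dy\ \ge0.
\]
All integrals are oriented. The term $8/y^2$ is a fixed log-barrier, a device of \citet{bcl18} that keeps the steps bounded. Note that $\eta_{t,i}=1/(\pi_{t,i}^2h_{\tau_t}(\pi_{t,i}))$, that $yh_r(y)$ is non-increasing, and that $y^2h_r(y)$ is non-decreasing.

\begin{lemma}\label{lem:step}
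For every $t$ and every distribution $u$ with positive entries,
\[
\ip{\pi_t-u,\ell_t}+\E_t[D_{\tau_t}(u,\pi'_t)]-D_{\tau_t}(u,\pi_t)\le\sum_{i=1}^K\frac{8u_i(1-\pi_{t,i})}{c(\tau_t)\pi_{t,i}\phi(\pi_{t,i})}.
\]
\end{lemma}
\begin{proof}
Write $h=h_{\tau_t}$, $p=\pi_{t,i}$ and $p'=\pi'_{t,i}=p(1+\delta)$, where $\delta=-\eta_{t,i}\zeta_{t,i}\in[-\frac18,\frac18]$. The two monotonicity properties give, for either sign of $\delta$,
\[
\int_p^{p'}yh(y)\,dy\le p^2h(p)\delta,\qquad
\int_p^{p'}h(y)\,dy\ge\int_p^{p'}\frac{p^2h(p)}{y^2}\,dy=\frac{ph(p)\delta}{1+\delta}\ge ph(p)(\delta-2\delta^2).
\]
The change in coordinate $i$ of the potential is therefore
\[
\int_p^{p'}(y-u_i)h(y)\,dy\le-\frac{p-u_i}{p}\zeta_{t,i}+\frac{2u_i\eta_{t,i}}{p}\zeta_{t,i}^2.
\]
Take expectations using Lemma~\ref{lem:basic} and sum over $i$. The term $\bar\ell_t$ cancels since $\sum_i(\pi_{t,i}-u_i)=0$, and $\eta_{t,i}\le1/(c(\tau_t)p\phi(p))$.
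\end{proof}

The bias step has to pay both for this error and for the growth of the scale. What is left after paying for the scale is measured by
\[
Q(y)=\beta\phi(y)-\frac12\int_y^1\frac{\phi(v)}v\,dv.
\]
The part of the error that remains uncovered is at most
\begin{equation}\label{eq:omega}
\omega_t=\sup\left\{\left(\frac8{c(\tau_t)p\phi(p)}-\frac{c(r)}rQ(y)\right)_+:\ p\in(0,1],\ y\in[p/2,2p],\ r\in[\tau_t,\tau_t+1]\right\}.
\end{equation}

\begin{lemma}\label{lem:regret}
Fix $T\ge2K$ and any arm $i^*$. Let $m_t=1-\pi_{t,i^*}$ and
\[
W_t=\omega_t+\sqrt K\left(\frac{c(\tau_t)}{\tau_t}+\frac1{c(\tau_t)}\right),\qquad P(p)=p\phi(p)+\int_{\min\{p,1/T\}}^p\phi(v)\,dv.
\]
The regret of $\beta$-Prod against $i^*$ at time $T$ is
\[
O\left(K\log\frac TK+c(\tau_1)KP(1/K)+\sum_{t=1}^T\E\Bigg[W_t\Big(m_t+\frac KT+\frac1{\tau_t}\Big)+\frac{c(\tau_t)}{\tau_t}\sum_{i\ne i^*}P(\pi_{t,i})\Bigg]\right).
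\]
Moreover, $\sum_iP(\pi_{t,i})\le3KP(1/K)$.
\end{lemma}
\begin{proof}
Let $u$ be the distribution with $u_i=1/T$ for $i\ne i^*$, so that $u_{i^*}\ge1-K/T\ge1/2$. Comparing with $u$ in place of $i^*$ costs at most $K$. Fix a round and write $\tau=\tau_t$. After the Prod step, we pass from $D_\tau(u,\pi'_t)$ to $D_{\tau+1}(u,g_t\pi'_t)$, and from there to $D_{\tau+1}(u,\pi_{t+1})$.

\textbf{Scaling up.} For $r\in[\tau,\tau+1]$ let $y_i=y_i(r)=(r/\tau)^\beta\pi'_{t,i}$, which lies in $[\pi_{t,i}/2,2\pi_{t,i}]$. Assumption~\ref{ass} makes $c$ locally Lipschitz with $c'(r)\le c(r)/(2r)$ almost everywhere. Since $y_i'(r)=\beta y_i/r$,
\[
\frac{d}{dr}D_r(u,y(r))\le\frac{8\beta K}{r}+\frac{c(r)}r\sum_{i=1}^KB_i,\qquad
B_i=\frac12\int_{y_i}^{u_i}(u_i-v)\frac{\phi(v)}v\,dv+\beta(y_i-u_i)\phi(y_i).
\]
We combine this with Lemma~\ref{lem:step} by bounding
\[
X_i=\frac{8u_i(1-\pi_{t,i})}{c(\tau)\pi_{t,i}\phi(\pi_{t,i})}+\frac{c(r)}rB_i
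\]
uniformly in $r$ and $A_t$. As $u_i\le1$, we have $B_i\le-u_iQ(y_i)+\frac12\int_{u_i}^{y_i}\phi+\beta y_i\phi(y_i)$. Hence
\begin{equation}\label{eq:X}
X_i\le u_i\omega_t+\frac{c(\tau)}\tau\left[\frac12\Big(\int_{u_i}^{y_i}\phi(v)\,dv\Big)_++2y_i\phi(y_i)\right].
\end{equation}
For $i\ne i^*$, the integral is at most $P(\pi_{t,i})$ and $y_i\phi(y_i)\le2\pi_{t,i}\phi(\pi_{t,i})$. Thus $X_i\le\omega_t/T+5c(\tau)P(\pi_{t,i})/\tau$.

For $i=i^*$ there are two cases. If $m_t\ge1/2$, then $y_i\le1$ and the bracket in \eqref{eq:X} is $O(\sqrt K)$, so $X_i=O(W_tm_t)$. If $m_t<1/2$, then $\pi_{t,i}\phi(\pi_{t,i})\ge1/\sqrt K$, so the first term of $X_i$ is at most $8\sqrt Km_t/c(\tau)$. Both $y_i$ and $u_i$ lie in $[1/4,2]$, where $\phi\le2\sqrt K$, so $B_i=O(\sqrt K|y_i-u_i|)$. Further,
\[
|y_i-u_i|\le(g_t-1)+(1-\pi'_{t,i})+(1-u_i)\le3/\tau+2m_t+K/T.
\]
In both cases $X_{i^*}=O(W_t(m_t+K/T+1/\tau))$.

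\textbf{Subtracting $\sigma_t$.} Only coordinates with $\pi_{t,i}\ge1/(2K)$ move. Each decreases by at most $6\pi_{t,i}/\tau$ and remains at least $\pi_{t,i}/2$. It raises the potential by
\[
\int_{\pi_{t+1,i}}^{g_t\pi'_{t,i}}(u_i-y)h_{\tau+1}(y)\,dy\le(u_i-\pi_{t+1,i})_+\frac{6\pi_{t,i}}\tau h_{\tau+1}\Big(\frac{\pi_{t,i}}2\Big).
\]
Since $yh_{\tau+1}(y)$ is non-increasing and $\phi(1/(4K))\le4\sqrt K$, we have $\pi_{t,i}h_{\tau+1}(\pi_{t,i}/2)=O(K+c(\tau)\sqrt K)$. Also $\sum_i(u_i-\pi_{t+1,i})_+\le K/T+2m_t$. This step costs $O(K/\tau+W_t(m_t+K/T))$ in total.

\textbf{Summing up.} The potentials telescope, the last one is non-negative, and $\sum_tK/\tau_t=O(K\log(T/K))$. The first potential satisfies
\[
D_{\tau_1}(u,\pi_1)\le8K\log\frac TK+c(\tau_1)\left(K\int_{1/T}^{1/K}\phi(v)\,dv+\int_{1/K}^1\frac{\phi(v)}v\,dv\right).
\]
As $\phi(v)\le v^{-1/2}$ for $v\ge1/K$, the last integral is at most $2\sqrt K\le2KP(1/K)$. This proves the regret bound. Finally, $P(p)\le P(1/K)+2p\sqrt K$ for all $p$, which gives the last claim.
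\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper-adv}]
Assumption~\ref{ass} holds since $\kappa\in[0,1/4]$, so Lemma~\ref{lem:basic} gives incentive compatibility and the bias. For $T<2K$ we use $R_T\le T$. Let $T\ge2K$, so that $\tau_T\le4T$, and write $M_t=M(\tau_t)\ge1$.

Since $\beta=\frac12+2\kappa$, we have $Q(y)\ge(\beta-\frac1{2(1-\kappa)})\phi(y)\ge\kappa\phi(y)$. In \eqref{eq:omega}, we also have $\phi(y)\ge\phi(p)/2$ and $c(r)/r\ge c(\tau_t)/(2\tau_t)$. Substituting $z=1/(Kp)$ and using $4\kappa M_t\le1$ gives
\[
\omega_t\le\sqrt{\frac{KM_t}{\tau_t}}\ \sup_{z>0}\ z^\kappa\big(8-\kappa^2z^{1-2\kappa}\big)_+.
\]
The supremum is $8$ if $\kappa=0$. Otherwise the bracket is positive only for $z\le(4/\kappa)^4$, and then $z^\kappa\le(4/\kappa)^{4\kappa}\le16$. Thus $W_t=O(\sqrt{KM_t/\tau_t})$ and $\sum_tW_t=O(\sqrt{KTM_T})$.

Next, $KP(1/K)=\sqrt K(1+\int_{K/T}^1v^{\kappa-1}dv)=O(\sqrt KM_T)$. The function $M(r)/\sqrt r$ is non-increasing for $r\ge13$, so $c(\tau_t)\le(\tau_t/\tau_T)^{1/4}c(\tau_T)$. It follows that
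\[
c(\tau_1)+\sum_{t=1}^T\frac{c(\tau_t)}{\tau_t}=O(c(\tau_T))=O\big(\sqrt{T/M_T}\big).
\]
Insert these bounds into Lemma~\ref{lem:regret}, and use $K\log(T/K)\le\sqrt{KT}$ and $M_T=O(M(T))$.
\end{proof}

\section{Best of both worlds with minimal bias}
To match Theorem~\ref{thm:lower-sto}, we choose the shape so that the surplus $Q$ has the same order as the error of the Prod step. For $\beta\in(1/2,2]$, let
\begin{equation}\label{eq:tuning}
\gamma=2-\frac1\beta,\qquad\phi(p)=\sqrt{\frac{L_\gamma(1/(Kp))}{p}},\qquad c(r)=b\sqrt r,\qquad b=\frac8{\sqrt{2\beta-1}}.
\end{equation}
Near $p=0$, this is the shape of the $(1-\frac1{2\beta})$-Tsallis entropy if $\beta<1$, and of the $1/2$-Tsallis entropy if $\beta>1$. At $\beta=1$, the latter is multiplied by $\sqrt{1+\log(1/(Kp))}$.

\begin{theorem}\label{thm:upper-sto}
For $\beta\in(1/2,2]$, $\beta$-Prod with the tuning \eqref{eq:tuning} is incentive-compatible, has bias $\beta$, and satisfies $R_T=O(\sqrt{KT})$ for all $T$. In every stochastic environment with a unique optimal arm,
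\[
\Reg_T=O\left(S_T(\beta)+\frac K{\Delta_{\min}}\right).
\]
The constants depend only on an upper bound on $1/(2\beta-1)$. In particular, they are universal for $\beta\in[3/4,2]$.
\end{theorem}

\subsection{Analysis of the tuning}
In this subsection, constants are understood as in Theorem~\ref{thm:upper-sto}.
\begin{lemma}\label{lem:shape}
The tuning \eqref{eq:tuning} satisfies Assumption~\ref{ass}, $\omega_t\le3b\sqrt{K/\tau_t}$ and $P(p)=O(p\phi(p))$.
\end{lemma}
\begin{proof}
For $z>1$,
\begin{equation}\label{eq:L}
zL_\gamma'(z)=z^{1-\gamma}=(1-\gamma)L_\gamma(z)+\gamma\le L_\gamma(z).
\end{equation}
So $L_\gamma(z)$ is non-decreasing and $L_\gamma(z)/z$ is non-increasing, which gives Assumption~\ref{ass}.

For $y\ge1/K$ we have $\phi(y)=y^{-1/2}$ and $Q(y)=(\beta-1)y^{-1/2}+1\ge-\sqrt K$. For $y<1/K$, \eqref{eq:L} gives
\[
-\beta y\phi'(y)=\frac{\phi(y)}2+\frac{2\beta-1}{2y\phi(y)},\qquad\text{that is,}\qquad-Q'(y)=\frac{2\beta-1}{2y^2\phi(y)}.
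\]
Integrating from $y$ to $1/K$ and using that $\phi$ decreases, we get $Q(y)\ge-\sqrt K+\frac{2\beta-1}{2\phi(y)}(\frac1y-K)$. Now $K/\phi(y)\le\sqrt K$ for $y\le1/K$, and $1/(y\phi(y))\le\sqrt K$ for $y\ge1/K$. Therefore
\[
Q(y)\ge\frac{2\beta-1}{2y\phi(y)}-3\sqrt K\qquad\text{for all }y>0.
\]
In \eqref{eq:omega} we have $y\phi(y)\le2p\phi(p)$ and $\sqrt r\le2\sqrt{\tau_t}$, so
\[
\frac{c(r)}rQ(y)\ge\frac{b(2\beta-1)}{8\sqrt{\tau_t}\,p\phi(p)}-3b\sqrt{\frac K{\tau_t}}=\frac8{c(\tau_t)p\phi(p)}-3b\sqrt{\frac K{\tau_t}}.
\]
This is the bound on $\omega_t$.

For $z,w\ge1$, \eqref{eq:L} gives $L_\gamma(zw)=L_\gamma(z)+z^{1-\gamma}(L_\gamma(w)-1)\le L_\gamma(z)L_\gamma(w)$. The resulting inequality also holds for $z<1$, by monotonicity. With $\gamma'=\min\{\gamma,1/2\}$ we have $L_\gamma(w)\le2w^{1-\gamma'}$. Hence $\phi(xp)\le\sqrt2\,x^{\gamma'/2-1}\phi(p)$ for $x\le1$, and $\int_0^p\phi\le3p\phi(p)/\gamma'$.
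\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper-sto}]
Lemma~\ref{lem:basic} gives incentive compatibility and the bias, and both regret bounds are trivial for $T<2K$. By Lemma~\ref{lem:shape}, $W_t=O(\sqrt{K/\tau_t})$ and $KP(1/K)=O(\sqrt K)$. Lemma~\ref{lem:regret} then gives $R_T=O(\sqrt{KT})$. It also gives, for a constant $C\ge1$ and the optimal arm $i^*$,
\[
\Reg_T\le CK\log T+C\sum_{t=1}^T\E\Bigg[\sqrt{\frac Kt}\,m_t+\sum_{i\ne i^*}\frac{\pi_{t,i}\phi(\pi_{t,i})}{\sqrt t}\Bigg].
\]
We use the self-bounding argument of \citet{wl18} and \citet{zs21}. Double the inequality and subtract the identity $\Reg_T=\sum_{t,i}\Delta_i\E[\pi_{t,i}]$ to obtain
\[
\Reg_T\le2CK\log T+\sum_{t=1}^T\Bigg(2C\sqrt{\frac Kt}-\frac{\Delta_{\min}}2\Bigg)_++\sum_{t=1}^T\sum_{i\ne i^*}\sup_{p>0}\ p\left(\frac{2C\phi(p)}{\sqrt t}-\frac{\Delta_i}2\right).
\]
The first term is $O(S_T(\beta))$ and the second is $O(K/\Delta_{\min})$.

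For the third, define $p_0$ by $\phi(p_0)=\Delta_i\sqrt t/(4C)$. The expression is positive only for $p<p_0$, and $p\phi(p)$ is non-decreasing, so the supremum is at most $\Delta_ip_0/2$. Let $z=1/(Kp_0)$ and
\[
x=zL_\gamma(z)=\phi(p_0)^2/K\le\Delta_i^2t/K.
\]
If $z>1$, then \eqref{eq:L} gives $x\ge z^{2-\gamma}=z^{1/\beta}$, and substituting $v=w^\beta$ shows
\[
L_\gamma(z)\le1+\int_1^{x^\beta}v^{-\gamma}dv=1+\beta\int_1^xw^{-\beta}dw\le2L_\beta(x).
\]
If $z\le1$, then $L_\gamma(z)=1$ and the same bound holds. Therefore
\[
\frac{\Delta_ip_0}2=\frac{\Delta_iL_\gamma(z)}{2\phi(p_0)^2}\le\frac{16C^2L_\beta(\Delta_i^2t/K)}{\Delta_it},
\]
and the third term is at most $16C^2S_T(\beta)$.
\end{proof}

\section{Discussion}
Anytime minimax regret requires that neglected arms can regain probability faster than $\sqrt t$ without supporting evidence, and best of both worlds requires that they can regain it faster than $t$. Linear updates reach both limits and are rate-optimal at the thresholds themselves. In particular, no algorithm with the guarantees of TS-Prod can reduce its asymptotic bias from $3/2$ to $1$, while every value above $1$ is attainable.

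For $\beta<1/2$ we have given only a lower bound, and the first threshold concerns anytime algorithms, since LB-Prod is nearly optimal without any bias when it knows the horizon. We have not optimized constants. It would be interesting to know the exact constant in the stochastic regret as a function of $\beta$, and whether the same two thresholds appear in linear bandits and under graph feedback.

\appendix
\section{Missing proof from Section~\ref{sec:prod}}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Assume inductively that $\pi_t$ is a distribution with positive entries, and drop the index $t$. Let $\rho_i=\eta_i\pi_i^2/\sum_j\eta_j\pi_j^2$, so that $\lambda_i=\pi_i\rho_A\ell_A/\pi_A$. The ratio $\rho_j/\pi_j$ is proportional to $1/(8/\pi_j+c(\tau)\phi(\pi_j))$. It is therefore largest at an arm $k$ of maximal probability. Its average under $\pi$ is $1$, so
\begin{equation}\label{eq:rho}
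\rho_k\ge\pi_k,\qquad\text{and}\qquad\frac{\pi_i\rho_j}{\pi_j}\le\rho_k\le1\quad\text{for all }i,j.
\end{equation}

\textbf{Validity.} By \eqref{eq:rho}, $\lambda_i\in[0,1]$. Hence $|\zeta_i|\le1$ and $|\pi'_i-\pi_i|\le\pi_i/8$. The definition of $\lambda$ gives $\sum_i\eta_i\pi_i\zeta_i=0$, so $\pi'$ and $\pi_{t+1}$ sum to one. The arms with $\pi_i\ge1/(2K)$ carry at least half of the mass, so $\sigma_i\le2\pi_i$. Since $\tau\ge13$ and $\beta\le2$,
\[
g-1\le e^{\beta/\tau}-1\le\frac\beta{\tau-\beta}\le\min\left\{\frac\beta t,\frac3\tau,\frac3{16}\right\}.
\]
It follows that $\pi_{t+1,i}\ge(\frac78-\frac38)\pi_i$ and $\pi_{t+1,i}\le g\pi'_i\le2\pi_i$.

\textbf{Moments.} Averaging over $A$ gives $\E_t[\zeta_i]=\pi_i(\ell_i-\ip{\rho,\ell})$. By \eqref{eq:rho},
\[
\E_t[\zeta_i^2]\le\pi_i(1-\rho_i)^2+\sum_{j\ne i}\pi_j\left(\frac{\pi_i\rho_j}{\pi_j}\right)^2\le2\pi_i(1-\rho_i).
\]
If $\pi_i>1/2$, then $i=k$ and $1-\rho_i\le1-\pi_i$. Otherwise $1-\rho_i\le1\le2(1-\pi_i)$.

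\textbf{Linearity and bias.} The quantities $\eta$, $g$ and $\sigma$ are fixed before the round. So $\pi_{t+1}$ is affine in $\ell_A$, and the slope of its coordinate $A$ is $-g\eta_A\pi_A(1-\rho_A)<0$. If the losses are fresh fair coins, then averaging over them as well gives $\E_t[\zeta_i]=0$. Thus $\E_t[\pi_{t+1,i}]\le g\pi_i\le(1+\beta/t)\pi_i$.
\end{proof}

\end{document}
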